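\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{myfact}{Fact}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bp}{{\boldsymbol \mu}}
\newcommand{\opt}{{\mathrm{opt}}}
\newcommand{\Reg}{{\mathrm{Reg}}}
\newcommand{\trig}[1]{\tilde{#1}}
\newcommand{\dx}{\,\mathrm{d}x}

\begin{document}

\title{Combinatorial Multi-Armed Bandit with Probabilistically\\
Triggered Arms: A Short Proof of the CUCB Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

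\begin{abstract}
We give a one-page proof of the regret bound of Chen, Wang, Yuan and Wang for the CUCB algorithm on
combinatorial multi-armed bandits with probabilistically triggered arms.
The proof covers the whole theorem: an arbitrary bounded smoothness function, an
$(\alpha,\beta)$-approximation oracle, arm-dependent gaps and triggering probabilities, and the stated constants.
For each level $x$ we bound the expected number of rounds that lose at least $x$, and then we integrate over $x$.
The only result the proof quotes is Hoeffding's inequality.
The same estimate yields the distribution-independent bound in a few lines, and it saves a factor of at least two in
the $\ln n$ term of every arm whose triggering is uncertain.
\end{abstract}

\paragraph{keywords:}
combinatorial multi-armed bandit, probabilistically triggered arms, upper confidence bound, regret analysis.

\section{Introduction}

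In a multi-armed bandit, a learner chooses repeatedly among $m$ arms with unknown means, and its {\em regret} is the
reward it loses by not knowing the best one.
In a {\em combinatorial multi-armed bandit (CMAB)} the learner chooses a set of arms, called a {\em super arm}.
The reward may be nonlinear, the best super arm may be computable only approximately, and the chosen arms may
trigger further arms at random.
Viral marketing has all three features: the learner picks seed users in a social network, and it observes an edge
only when the resulting cascade reaches that edge.

\citet{CWYW16} formulate this model and prove, as their main theorem, an $O(\log n)$ bound on the $n$-round regret of the
combinatorial upper confidence bound (CUCB) algorithm.
Most of their proof is bookkeeping for two difficulties.
First, a super arm that can trigger an arm need not do so.
They therefore keep an auxiliary counter for each arm and tie it to the number of observations by a Chernoff bound.
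Second, the super arms that can trigger a given arm lose different amounts.
They therefore sort these super arms, split the counter among them, split each part again at a sampling threshold, and
sum by parts.

In this paper we show that this bookkeeping can be dropped.
Fix a level $x>0$ and consider the rounds that lose at least $x$.
Unless the oracle or a confidence interval fails, such a round has a chance to trigger some arm $i$ that has been observed at most
$L(x)$ times, for an explicit threshold $L(x)$.
That chance is at least $p_i$, the least positive triggering probability of $i$, so arm $i$ accounts for
at most $(L(x)+1)/p_i$ such rounds in expectation.
Integrating over $x$ turns this count into regret, and produces the integral that appears in the theorem.

Our contributions are (a) a short, self-contained proof of the main theorem of \citet{CWYW16},
(b) a derivation of their distribution-independent bound from the same inequality, and
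(c) smaller leading constants in both bounds under probabilistic triggering, at no extra cost.

\paragraph{Related work.}
CUCB extends the UCB1 algorithm of \citet{AuerCF02}, and was first analyzed without triggering by \citet{CWY13}.
Our Lemmas~\ref{lem:nice} and~\ref{lem:under} are the usual confidence and optimism steps of these analyses.
They also appear in \citet{CWYW16}, and we prove them again in full.

Later work treats variants of the theorem.
\citet{WC17} remove the factors $1/p_i$ under stronger smoothness conditions that are modulated by the triggering probabilities,
and show that such factors are unavoidable in general.
Their proof groups the super arms by triggering probability.
\citet{HT19} analyze Thompson sampling, and again compare attempts to trigger an arm with successes through a tail bound.
Closest to our argument is the {\em triggering probability equivalence} of \citet{LZW23}, which replaces a triggering
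probability by the triggering event inside an expectation.
\citet{KWAS15} use the same conditioning for cascading bandits.
Our Lemma~\ref{lem:wait} is an instance of this idea.

Deriving regret from error counts at all levels is also a known idea.
It is used by \citet{RV13} in their work on the eluder dimension and by \citet{DLB17} for uniform PAC bounds, and
\citet[Lemma~K.7]{HCV26} integrate over gap levels in a combinatorial semi-bandit analysis.
We claim neither device as new.
What we add is the observation that together they reduce the theorem of \citet{CWYW16}, in its exact form, to a union bound over arms.

\paragraph{Paper organization.}
Section~\ref{sec:model} recalls the model.
Section~\ref{sec:alg} states the algorithm and the two theorems, proves them, and compares the proof with earlier ones.
Section~\ref{sec:app} specializes the bounds to applications, and Section~\ref{sec:conclude} concludes.

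\section{General CMAB Framework}
\label{sec:model}

We use the model of \citet{CWYW16}.
There are $m$ {\em base arms}.
The $s$-th time arm $i\in[m]$ is triggered, the learner observes an outcome $X_{i,s}\in[0,1]$.
For each $i$, the outcomes $X_{i,1},X_{i,2},\ldots$ are i.i.d.\ with unknown mean $\mu_i$.
No independence between arms is assumed.
Write $\bp=(\mu_1,\ldots,\mu_m)$.

In round $t$ the learner plays a {\em super arm} $S_t$ from a family $\calS$ of nonempty subsets of $[m]$.
This triggers the arms of $S_t$ and possibly others, each at most once.
Given the past and the choice $S_t=S$, arm $i$ is triggered with probability $p_i^S$.
Put
\[
\trig{S}=\{i: p_i^S>0\},\qquad p_i=\min_{S:\, i\in\trig{S}}p_i^S,\qquad p^*=\min_{i\in[m]}p_i,
\]
with $p_i=1$ if no super arm can trigger $i$.
Playing $S$ earns a nonnegative reward whose expectation $r_\bp(S)$ is determined by $S$ and $\bp$.
Let $\opt_\bp=\max_{S\in\calS}r_\bp(S)$.

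\begin{mydef}[Assumptions on the reward]
The following hold for all $S\in\calS$ and all mean vectors $\bp,\bp'$.
\begin{itemize}
\item {\bf Monotonicity.} If $\bp\le\bp'$ coordinatewise, then $r_\bp(S)\le r_{\bp'}(S)$.
\item {\bf Bounded smoothness.} If $\Lambda>0$ and $|\mu_i-\mu'_i|\le\Lambda$ for every $i\in\trig{S}$, then
$|r_\bp(S)-r_{\bp'}(S)|\le f(\Lambda)$.
Here $f$ is a fixed continuous, strictly increasing function with $f(0)=0$ and inverse $f^{-1}$.
\end{itemize}
\end{mydef}

\begin{mydef}[Oracle and regret]
Let $\alpha,\beta\in[0,1]$.
Each time an {\em $(\alpha,\beta)$-approximation oracle} is called on a vector $\bp'$, it returns a super arm $S$, and with
probability at least $\beta$ it {\em succeeds}, meaning that $r_{\bp'}(S)\ge\alpha\cdot\opt_{\bp'}$.
The {\em $(\alpha,\beta)$-approximation regret} over $n$ rounds is
\[
\Reg(n)=n\alpha\beta\cdot\opt_\bp-\sum_{t=1}^n\E[r_\bp(S_t)].
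\]
\end{mydef}

\section{CUCB Algorithm for CMAB}
\label{sec:alg}

Algorithm~\ref{alg:cucb} is the CUCB algorithm of \citet{CWYW16}.
Here $T_{i,t}$ is the number of times arm $i$ is triggered in rounds $1,\ldots,t$, and
$\hat\mu_{i,s}=(X_{i,1}+\cdots+X_{i,s})/s$, with $\hat\mu_{i,0}=1$.

\begin{algorithm}[ht]
\caption{CUCB.}
\label{alg:cucb}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE For all $i$, let $\rho_{i,t}=\sqrt{3\ln t/(2T_{i,t-1})}$, with $\rho_{i,t}=\infty$ if $T_{i,t-1}=0$.
\STATE For all $i$, let $\bar\mu_{i,t}=\min\{\hat\mu_{i,T_{i,t-1}}+\rho_{i,t},\,1\}$.
\STATE Call the oracle on $\bar\bp_t=(\bar\mu_{1,t},\ldots,\bar\mu_{m,t})$, play its answer $S_t$, and observe the triggered arms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{mydef}[Gaps]
The {\em gap} of a super arm $S$ is $\alpha\cdot\opt_\bp-r_\bp(S)$, and $S$ is {\em bad} if its gap is positive.
Let $\calB$ be the set of arms that lie in $\trig{S}$ for some bad $S$.
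For $i\in\calB$, let $\Delta^i_{\min}$ and $\Delta^i_{\max}$ be the least and the greatest gap of a bad $S$ with $i\in\trig{S}$.
Let $\Delta_{\max}=\max_{i\in\calB}\Delta^i_{\max}$, or $0$ if $\calB$ is empty.
\end{mydef}

\begin{mydef}[Sampling thresholds]
For a horizon $n$ and $0<x\le\Delta_{\max}$, let
\[
L(x)=\frac{6\ln n}{(f^{-1}(x))^2},\qquad
\ell_n(x,p)=
\begin{cases}
\max\{2L(x),\,24\ln n\}/p, & \text{if } 0<p<1,\\
L(x), & \text{if } p=1.
\end{cases}
\]
\end{mydef}

The first bound below is Theorem~1 of \citet{CWYW16}, who write $K_i>0$ for $i\in\calB$.
The second is what our proof gives directly, and it is at least as strong for every $n\ge2$.

\begin{mythm}
\label{thm:main}
For every $n\ge 1$, CUCB with an $(\alpha,\beta)$-approximation oracle satisfies
\begin{equation}
\label{eq:main}
\Reg(n)\le\sum_{i\in\calB}\left(\ell_n(\Delta^i_{\min},p_i)\Delta^i_{\min}
+\int_{\Delta^i_{\min}}^{\Delta^i_{\max}}\ell_n(x,p_i)\dx\right)
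+\left(\frac{(2+\I\{p^*<1\})\pi^2}{6}+1\right)m\Delta_{\max},
\end{equation}
where $\I\{\cdot\}$ is the indicator of an event. Moreover,
\begin{equation}
\label{eq:sharp}
\Reg(n)\le\sum_{i\in\calB}\frac1{p_i}\left(L(\Delta^i_{\min})\Delta^i_{\min}
+\int_{\Delta^i_{\min}}^{\Delta^i_{\max}}L(x)\dx+\Delta^i_{\max}\right)+\frac{\pi^2}{3}m\Delta_{\max}.
\end{equation}
\end{mythm}

When $f$ is a power function, there is also a bound that does not deteriorate as the gaps shrink.

\begin{mythm}
\label{thm:worst}
Suppose that $f(x)=\gamma x^\omega$ with $\gamma>0$ and $0<\omega\le1$, and let $P=\sum_{i\in[m]}1/p_i$. Then CUCB satisfies
\[
\Reg(n)\le\frac{2\gamma}{2-\omega}\,(6P\ln n)^{\omega/2}\,n^{1-\omega/2}+\left(P+\frac{\pi^2}{3}m\right)\Delta_{\max}.
\]
\end{mythm}

If $p^*=1$, then $P=m$ and this is exactly Theorem~2 of \citet{CWYW16}.
If $p^*<1$, their theorem has $12m/p^*$ in place of $6P$ and $24P\ln n+(\pi^2/2+1)m$ in place of $P+\pi^2m/3$.
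Both quantities are larger than ours for $n\ge2$.

\subsection{Proof of the Theorems}

Since $\Reg(1)\le\Delta_{\max}$, all the bounds above are trivial for $n=1$. Fix $n\ge2$.

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $\Delta_t$ be the gap of $S_t$.
Call round $t$ {\em nice}, and write $\calN_t$ for this event, if the oracle succeeds in round $t$ and
$|\hat\mu_{i,T_{i,t-1}}-\mu_i|\le\rho_{i,t}$ for all $i$.

\begin{myfact}[\citealp{hoeffding63}]
\label{fact:hoeffding}
The average of $s$ i.i.d.\ random variables in $[0,1]$ differs from their mean by more than $\delta>0$ with probability at most
$2e^{-2s\delta^2}$.
\end{myfact}

\begin{mylem}[Nice rounds]
\label{lem:nice}
$\Pr\{\neg\calN_t\}\le 1-\beta+2m/t^2$.
\end{mylem}
\begin{proof}
The oracle fails with probability at most $1-\beta$.
Any other failure requires $|\hat\mu_{i,s}-\mu_i|>\sqrt{3\ln t/(2s)}$ for some $i\in[m]$ and $1\le s<t$.
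By Fact~\ref{fact:hoeffding}, each of these events has probability at most $2/t^3$.
\end{proof}

\begin{mylem}[An under-sampled arm]
\label{lem:under}
If round $t\le n$ is nice and $\Delta_t>0$, then $T_{i,t-1}\le L(\Delta_t)$ for some $i\in\trig{S}_t$.
\end{mylem}
\begin{proof}
Take $i\in\trig{S}_t$ with $T_{i,t-1}$ least, so that $\rho_{i,t}$ is the largest radius in $\trig{S}_t$.
We may assume $T_{i,t-1}>0$.
In a nice round $\mu_j\le\bar\mu_{j,t}\le\mu_j+2\rho_{j,t}$ for all $j\in[m]$.
Monotonicity, the success of the oracle, and bounded smoothness give, in this order,
\[
\alpha\cdot\opt_\bp\le\alpha\cdot\opt_{\bar\bp_t}\le r_{\bar\bp_t}(S_t)\le r_\bp(S_t)+f(2\rho_{i,t}).
\]
Hence $f^{-1}(\Delta_t)\le2\rho_{i,t}\le\sqrt{6\ln n/T_{i,t-1}}$, which is the claim.
\end{proof}

\begin{mylem}[Waiting time]
\label{lem:wait}
For every arm $i$ and every constant $c\ge0$,
\[
\sum_{t=1}^n\Pr\{i\in\trig{S}_t,\ T_{i,t-1}\le c\}\le\frac{c+1}{p_i}.
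\]
\end{mylem}
\begin{proof}
The $t$-th event is determined by the past and $S_t$, and given that it occurs, $i$ is triggered in round $t$ with probability at
least $p_i$.
So $p_i$ times the sum is at most the expected number of rounds in which $T_{i,t-1}\le c$ and $i$ is triggered.
There are at most $c+1$ such rounds, because each of them raises the count of $i$ by one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0<x\le\Delta_{\max}$, let $M(x)=\sum_{t=1}^n\Pr\{\calN_t,\ \Delta_t\ge x\}$ be the expected number of nice rounds with gap
at least $x$.
In every round,
\[
\Delta_t\le\int_0^{\Delta_{\max}}\I\{\calN_t,\ \Delta_t\ge x\}\dx+\Delta_{\max}\I\{\neg\calN_t\}.
\]
Rewards are nonnegative, so $\Delta_{\max}\le\alpha\cdot\opt_\bp$.
Taking expectations and using Lemma~\ref{lem:nice}, we get
\begin{equation}
\label{eq:layer}
\Reg(n)=\sum_{t=1}^n\bigl(\E[\Delta_t]-(1-\beta)\,\alpha\cdot\opt_\bp\bigr)
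\le\int_0^{\Delta_{\max}}M(x)\dx+\frac{\pi^2}{3}m\Delta_{\max}.
\end{equation}

Consider a nice round with $\Delta_t\ge x$, and let $i\in\trig{S}_t$ be the arm given by Lemma~\ref{lem:under}.
Then $i\in\calB$ and $\max\{x,\Delta^i_{\min}\}\le\Delta_t\le\Delta^i_{\max}$.
As $L$ is decreasing, $T_{i,t-1}\le L(\max\{x,\Delta^i_{\min}\})$.
A union bound over $i$ and Lemma~\ref{lem:wait} give
\begin{equation}
\label{eq:level}
M(x)\le\sum_{i\in\calB:\ \Delta^i_{\max}\ge x}\frac{L(\max\{x,\Delta^i_{\min}\})+1}{p_i}.
\end{equation}
The term of arm $i$ is constant for $x\le\Delta^i_{\min}$ and absent for $x>\Delta^i_{\max}$.
Substituting \eqref{eq:level} into \eqref{eq:layer} therefore gives \eqref{eq:sharp}.

Finally, $(L(x)+1)/p\le\ell_n(x,p)+1$.
This is an equality for $p=1$, and for $p<1$ it follows from $L(x)+1\le\max\{2L(x),2\}$ and $2\le24\ln n$.
Using it in \eqref{eq:level} before integrating gives the sum in \eqref{eq:main} plus at most $(\pi^2/3+1)m\Delta_{\max}$.
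This proves \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:worst}}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
By \eqref{eq:level} and the trivial bound $M(x)\le n$, we have $M(x)\le\min\{n,PL(x)\}+P$.
Here $PL(x)=n(x_0/x)^{2/\omega}$, where $x_0=\gamma\,(6P\ln n/n)^{\omega/2}$. Thus
\[
\int_0^{\Delta_{\max}}M(x)\dx\le nx_0+n\int_{x_0}^\infty\left(\frac{x_0}{x}\right)^{2/\omega}\dx+P\Delta_{\max}
=\frac{2nx_0}{2-\omega}+P\Delta_{\max},
\]
and \eqref{eq:layer} completes the proof.
\end{proof}

\subsection{Discussions}

\paragraph{Comparing to the original proof.}
The two proofs share the content of Lemmas~\ref{lem:nice} and~\ref{lem:under}.
Beyond these, \citet{CWYW16} need three layers of auxiliary counters and three long lemmas.
One links the counters to the observation counts through a Chernoff bound for dependent variables, one bounds the sufficiently
sampled rounds, and one bounds the under-sampled rounds.
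Lemma~\ref{lem:wait} and inequality~\eqref{eq:level} replace all of this.
The Chernoff bound is unnecessary because the theorem concerns an expectation, so only the mean waiting time for an observation
matters.
That bound is the source of the factor $2$ and the term $24\ln n$ in $\ell_n$, and of the indicator in \eqref{eq:main}.
Sorting the super arms is unnecessary because, at a fixed level $x$, one threshold per base arm serves for all of them.

\paragraph{Comparing to later analyses.}
The simplest treatment of triggering that we know of is that of \citet{LZW23}, which already avoids the Chernoff bound.
For distribution-dependent bounds it follows \citet{WC17} in allocating regret to individual observations.
One defines a piecewise function $\kappa_i(s)$, the price of observing arm $i$ when its count is $s$, verifies by cases that the
expected prices cover the gap of the round, and estimates $\sum_s\kappa_i(s)$.
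To reach \eqref{eq:main} along this route, one would also have to turn the sum over counts into an integral over gaps.
Our proof has no allocation function, case verification, or comparison of a sum with an integral, since it is indexed by the gap from
the start.
Those two papers also assume different smoothness conditions, and we know of no result in them that contains
Theorem~\ref{thm:main}.

\paragraph{Mixing deterministic and probabilistic triggering.}
In bounding the sufficiently sampled rounds, the arXiv text of \citet{CWYW16} passes from the counter of one arm $i$ to that of another
arm $j$ by the identity $p_i\,\ell_n(x,p_i)=p_j\,\ell_n(x,p_j)$.
When $p_i=1>p_j$, the left side is at most half of the right side, so that step as written does not cover instances with both kinds of
arms.
Our proof never compares the values of $\ell_n$ for two arms, and it shows that the theorem holds as stated for these instances too.

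\section{Applications}
\label{sec:app}

All three applications in \citet{CWYW16} have $f(x)=\gamma x$.
In this case $L(\Delta)\Delta+\int_\Delta^{\Delta'}L(x)\dx\le12\gamma^2\ln n/\Delta$ for $\Delta\le\Delta'$, so \eqref{eq:sharp} and
Theorem~\ref{thm:worst} give
\[
\Reg(n)\le\min\left\{\sum_{i\in\calB}\frac{12\gamma^2\ln n}{p_i\,\Delta^i_{\min}},\ \ \gamma\sqrt{24Pn\ln n}\right\}
+\left(P+\frac{\pi^2}{3}m\right)\Delta_{\max}.
\]
For probabilistic maximum coverage and for linear rewards, every $p_i$ equals $1$, and we recover the bounds of that paper.
For social influence maximization on a graph $(V,E)$, they show that one may take $\gamma=|V||E|$.
The coefficient $24$ in their distribution-dependent bound then becomes $12$, and the factor $48|E|/p^*$ under the square root in their
distribution-independent bound becomes $24\sum_{i\in E}1/p_i$.
In exchange, our additive term contains $P\Delta_{\max}$, which does not depend on $n$.

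\section{Conclusion}
\label{sec:conclude}

Both regret bounds for CUCB follow from one estimate, inequality~\eqref{eq:level}, on the expected number of nice rounds whose gap is
at least a given level.
The argument relies on smoothness in the maximum norm, which lets a single arm answer for the gap of a round.
It would be interesting to know whether it also shortens the analyses under the modulated conditions of \citet{WC17} and
\citet{LZW23}, where many arms contribute to the gap together.

\end{document}
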